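# A one-point criterion for the Dagum family of isotropic correlation functions

Claude

*Autonomous unpublished manuscript*

The Dagum function

$$\rho(\beta,\gamma)(x)=1-\left(\frac{x^\beta}{1+x^\beta}\right)^{\gamma},\qquad x\ge0,\ \beta,\gamma>0,$$

yields a correlation function $\rho(\beta,\gamma)(\|\mathbf x\|^2)$ in every dimension exactly when it is completely monotonic. For $1<\beta<2$, where Berg, Mateu and Porcu left the problem open, this means that an explicit power series is non-negative on a half-line. We prove that only its first critical point has to be inspected. It follows that at the largest admissible value $\gamma_*(\beta)$ the series has exactly one positive zero, of multiplicity two, and that $\gamma_*$ is real analytic. We show that $\beta\gamma_*(\beta)$ is strictly decreasing, determine its behaviour at both ends of the interval, and enclose $\gamma_*(\beta)$ between roots of explicit polynomials which converge faster than geometrically. The criterion holds for all functions $x^{-\alpha}(1+x^\beta)^{-\lambda}$ with $1<\beta<2$, $\lambda\ge1$ and $1<\alpha+\beta\lambda\le\beta+1$.

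## 1. Introduction

A correlation model for a Gaussian random field has to be positive definite. By a theorem of Schoenberg [13], a continuous function $\rho(\|\mathbf x\|^2)$ has this property on every $\mathbb R^d$ precisely when $\rho$ belongs to the class $\mathcal C$ of completely monotonic functions. For the generalized Cauchy family the admissible parameters are known, and the local and long-range behaviour can be chosen independently [4]. The Dagum family

$$\rho(\beta,\gamma)(x)=1-(1+x^{-\beta})^{-\gamma}\tag{1.1}$$

of [9] also has two separate exponents, $\beta\gamma$ at the origin and $\beta$ at infinity. Its spectral densities are studied in [3].

Berg, Mateu and Porcu [1, Theorem 9] proved that $\rho(\beta,\gamma)\in\mathcal C$ requires $\beta\gamma\le1$ and $\beta\le2$, and that $\beta\gamma\le1$ is enough when $\beta\le1$. For $\beta>1$ they used the functions $f_{\alpha,\beta}(x)=x^{-\alpha}(1+x^\beta)^{-1}$. Let $c(\beta)$ and $l(\beta)$ be the least values of $\alpha$ for which $f_{\alpha,\beta}$ is completely monotonic and logarithmically completely monotonic, respectively. Their sufficient condition is

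$$\gamma\le\frac{1-l(\beta)}{\beta+l(\beta)},\tag{1.2}$$

and it is void from $\beta\approx1.74$ onwards. They left open whether it gives the full range. They also conjectured that $c$ is continuous and expected that $c<l$ on $]1,2]$.

The problem is equivalent to the non-negativity on $[0,\infty[$ of

$$D(z)=\sum_{j=0}^\infty\frac{(\gamma+1)_j}{j!}\,\frac{(-z)^j}{\Gamma(\beta j+\beta+1)},\tag{1.3}$$

which is a three-parameter Mittag-Leffler function, or Prabhakar function [10]. The closest other work concerns such functions. The curve $\beta+c(\beta)$ bounds the region of non-negativity of the two-parameter Mittag-Leffler function, studied by Pskhu [11] and by Popov and Sedletskii [8, Chapter 6]. Results of Wang [14, Corollary 1.4], applied to (1.3) with $1<\beta\le2$, show that $\gamma\le(2-\beta)/(3\beta)$ is sufficient and that $\gamma\le(1-c(\beta))/\beta$ is necessary.

The mere existence of a threshold $\gamma_*(\beta)$ is easy, since powers of order at most one preserve Bernstein functions. The difficulty is that $D$ oscillates. A solution of $D=D'=0$ might fail to be admissible because $D$ turns negative farther out, and the threshold might have corners where two minima reach zero together. The same difficulty appears in the Alzer–Berg problem. There Krasniqi [5] obtains a continuous implicit boundary and leaves the uniqueness and non-degeneracy of the contact as a conjecture.

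We remove this difficulty for the Dagum family. For $1<\beta<2$ we prove that *if $D$ is non-negative at its first positive critical point, then it is strictly positive beyond that point*. Thus complete monotonicity is decided by the sign of one number. We deduce that $\gamma_*$ is determined by a unique non-degenerate double zero, that it is real analytic on $]1,2]$, and that $(\beta\gamma_*)'<0$. Moreover, $\gamma_*(\beta)\sim0.671\ldots\,(2-\beta)$ as $\beta\to2$, with an explicit constant, and

$$1-\beta\gamma_*(\beta)=\frac{2(\beta-1)}{\Lambda+4\log\Lambda+O(1)},\qquad \Lambda=\log\frac1{\beta-1},\quad\beta\to1.$$

The Taylor polynomials of $D$ give convergent lower and upper bounds for $\gamma_*$. These results are collected in Theorem 4. The same arguments confirm the two expectations of [1] about $c$, and show that $c$ is analytic on $]1,2]$.

For integrals of Bessel functions, the decisive role of the first oscillation is classically obtained from Sturm comparison [7]. Here we use instead a renewal equation with a non-negative kernel. Its positivity comes from the sign of the kernel of a fractional derivative, as in fractional maximum principles [6].

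Section 2 collects the facts we need. Section 3 proves the one-point criterion for a three-parameter family. Section 4 studies the critical parameters and ends with the main theorem. Section 5 compares the result with earlier bounds and with the Cauchy model.

## 2. Completely monotonic functions and Prabhakar functions

We write $\mathbb L$ for the Laplace transform and $*$ for convolution on $[0,\infty[$. By Bernstein's theorem, $\mathcal C$ consists of the Laplace transforms of positive measures; see [12]. So for continuous $u$ we have $\mathbb Lu\in\mathcal C$ if and only if $u\ge0$. Sums, products, exponentials and pointwise limits of functions in $\mathcal C$ are in $\mathcal C$, and so is $\int_x^\infty f$ if $f\in\mathcal C$ and the integral converges. A positive function $f$ belongs to the class $\mathcal L$ of logarithmically completely monotonic functions if $-f'/f\in\mathcal C$.

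For real $\sigma$ and $t>0$ put $\kappa_\sigma(t)=t^{\sigma-1}/\Gamma(\sigma)$, so that $\kappa_\sigma'=\kappa_{\sigma-1}$. For $\sigma,\tau>0$ we have $\mathbb L\kappa_\sigma=x^{-\sigma}$ and $\kappa_\sigma*\kappa_\tau=\kappa_{\sigma+\tau}$. For $1<\beta<2$ the function $\kappa_{-\beta}$ is positive and decreasing.

Let $1<\beta\le2$, $\lambda\ge1$, $\mu>1$ and $\alpha=\mu-\beta\lambda$. Our auxiliary family is

$$F(x)=\frac1{x^{\alpha}(1+x^\beta)^{\lambda}}=x^{-\mu}(1+x^{-\beta})^{-\lambda}.\tag{2.1}$$

With $p_j=(-1)^j(\lambda)_j/j!$ we define

$$E(z)=\sum_{j=0}^\infty\frac{p_jz^j}{\Gamma(\mu+j\beta)},\qquad u(t)=t^{\mu-1}E(t^\beta)=\sum_{j=0}^\infty p_j\kappa_{\mu+j\beta}(t).\tag{2.2}$$

The function $E$ is jointly analytic in $(\beta,\lambda,\mu,z)$ for $\beta>0$. Its Taylor polynomial of degree $N$ in $z$ is denoted by $E_N$. Note that $E(0)>0$, $E'(0)<0$ and

$$(j+1)p_{j+1}+(j+\lambda)p_j=0.\tag{2.3}$$

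Termwise integration gives $\mathbb Lu=F$ for $x>1$. The function $F$ is holomorphic for $|\arg x|<\pi/\beta$ and decays like $|x|^{-\mu}$. Hence the line of integration in the inversion formula can be moved to any $\Re x=\delta>0$. This gives $u(t)=O(e^{\delta t})$, so $\mathbb Lu=F$ for all $x>0$, and

$$F\in\mathcal C\iff E\ge0\text{ on }[0,\infty[.\tag{2.4}$$

For $\lambda=1$ and $\mu=\beta+1$, the function $u$ is the function $\psi_\beta$ of [1], with $\mathbb L\psi_\beta=1/(x(1+x^\beta))$. We have $\psi_2(t)=1-\cos t$, and by [1, (4.4) and Theorem 8],

$$0\le\psi_\beta\le2.\tag{2.5}$$

For $\beta<2$ we even have $\psi_\beta>0$ on $]0,\infty[$. Indeed, $f_{\beta/2,\beta}\in\mathcal C$ by [1, Theorem 3], so $\psi_\beta$ is the convolution of $\kappa_{1-\beta/2}$ with a non-negative function which is positive near $0$.

Integrating $\mathbb L\psi_\beta$ from $x$ to $\infty$ we get

$$\log(1+x^{-\beta})=\beta\,\mathbb L[\psi_\beta(t)/t](x),\qquad\text{hence}\quad(1+x^{-\beta})^s\in\mathcal C\ \text{ for } s\ge0.\tag{2.6}$$

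Furthermore,

$$-\frac{F'(x)}{F(x)}=\frac\mu x-\frac{\beta\lambda}{x(1+x^\beta)},\qquad\text{hence}\quad tu(t)=\int_0^t\bigl(\mu-\beta\lambda\psi_\beta(s)\bigr)u(t-s)\,ds.\tag{2.7}$$

Now let $\beta<2$ and $\pi/2<\phi<\pi/\beta$. Let $H$ be the upward contour formed by the rays $\arg x=\pm\phi$, $|x|\ge1$, and the arc $|x|=1$, $|\arg x|\le\phi$. A further deformation gives

$$u(t)=\frac1{2\pi i}\int_{t^{-1}H}e^{xt}F(x)\,dx.\tag{2.8}$$

The same integral transforms $x^{-\sigma}$ into $\kappa_\sigma(t)$ for every real $\sigma$, by Hankel's formula, and $(1+x)^{-\lambda}$ into $e^{-t}\kappa_\lambda(t)$. An error bounded by $C|x|^s$ in the sector $|\arg x|\le\phi$ contributes $O(Ct^{-s-1})$, uniformly for bounded $s$.

**Lemma 1.** *Fix $1<\beta<2$. Then $u(t)=\kappa_\alpha(t)+O(t^{\alpha-\beta-1})$, uniformly for bounded $\lambda,\mu$. In particular, $E(z)\to0$ as $z\to\infty$.*

**Proof.** In the sector we have $F(x)=x^{-\alpha}+O(|x|^{\beta-\alpha})$, so (2.8) gives the first assertion. It implies $E(z)=O(z^{-\lambda})$. □

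## 3. The auxiliary family and its first minimum

The results of this section are proved under the hypothesis

$$1<\beta<2,\qquad\lambda\ge1,\qquad1<\mu\le\beta+1.\tag{3.1}$$

**Theorem 1.** *Assume (3.1). Let $P=E$, or $P=E_N$ with $N$ odd. Suppose that $P'$ has a positive zero, let $Z$ be the smallest one, and suppose that $P(Z)\ge0$. Then:*

(i) *$E(z)>0$ for all $z\ge0$ with $z\ne Z$, and consequently $F\in\mathcal C$;*

(ii) *if $P=E$ and $E(Z)=0$, then $E''(Z)>0$.*

**Proof.** Put $T=Z^{1/\beta}$ and

$$w(t)=t^{\mu-1}\bigl(P(t^\beta)-P(Z)\bigr)\quad\text{for }0\le t\le T,\qquad w(t)=0\quad\text{for }t>T.$$

Let $W=\mathbb Lw$ and $g=\mu w-(tw)'$, so that $\mathbb Lg=\mu W+xW'$. On $[0,T]$ the function $g$ equals

$$\bar g(t)=-\beta t^{\mu+\beta-1}P'(t^\beta),$$

and it vanishes for $t\ge T$. Since $P'<0$ on $[0,Z[$, both $w$ and $g$ are continuous on $[0,\infty[$ and positive on $]0,T[$.

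We first compute the derivative of order $\beta$ of $g$. Let $q_j=p_j$ for $j\le N$ and $q_j=0$ for $j>N$, where $N=\infty$ if $P=E$. Then $\bar g=-\beta\sum jq_j\kappa_{\mu+j\beta}=\kappa_\beta*\bar y$, where

$$\bar y=-\beta\sum_{j\ge0}(j+1)q_{j+1}\kappa_{\mu+j\beta}.$$

Define a locally integrable function $y$ by $y=\bar y$ on $]0,T]$ and

$$y(t)=\bar y(t)-\bar g'(T)\kappa_{2-\beta}(t-T)-\int_T^t\kappa_{2-\beta}(t-s)\bar g''(s)\,ds,\qquad t>T.\tag{3.2}$$

As $\bar g(T)=0$, Taylor's formula at $T$ shows that $\kappa_\beta*y=g$. Hence $\kappa_2*y=\kappa_{2-\beta}*g$, and two differentiations give

$$y(t)=\int_0^T\kappa_{-\beta}(t-s)g(s)\,ds,\qquad t>T.\tag{3.3}$$

So $y$ is positive and decreasing on $]T,\infty[$. In particular it has a Laplace transform, and $\mathbb Ly=x^\beta\,\mathbb Lg$.

Next consider $n=y+g-\beta\lambda w$. On $]T,\infty[$ we have $n=y>0$. On $]0,T]$ we have

$$n(t)=\beta\lambda P(Z)t^{\mu-1}-\beta\sum_{j\ge0}\bigl[(j+1)q_{j+1}+(j+\lambda)q_j\bigr]\kappa_{\mu+j\beta}(t).\tag{3.4}$$

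By (2.3) every bracket vanishes, except for $j=N$ when $N$ is finite. That bracket is $(N+\lambda)p_N$, which is negative because $N$ is odd. Therefore $n\ge0$ everywhere.

We have $\mathbb Ln=(1+x^\beta)(xW'+\mu W)-\beta\lambda W$. Comparison with (2.7) gives

$$\left(\frac WF\right)'=G\cdot\mathbb Ln,\qquad G(x)=\frac1{x(1+x^\beta)F(x)}=x^{\mu-\beta-1}(1+x^{-\beta})^{\lambda-1}.\tag{3.5}$$

By (3.1) and (2.6), $G=\mathbb L\nu$ for a positive measure $\nu$. Since $G$ does not decay exponentially, $\nu([0,\delta[)>0$ for every $\delta>0$. Thus $h(t)=(n*\nu)(t)/t$ is non-negative, and it is strictly positive for $t>T$.

The behaviour of $w$ at $0$ shows that

$$\lim_{x\to\infty}\frac{W(x)}{F(x)}=A:=\Gamma(\mu)\bigl(P(0)-P(Z)\bigr)>0.$$

Integrating (3.5) from $x$ to $\infty$ and using Tonelli's theorem, we obtain $A-W/F=\mathbb Lh$. This is the transform of the renewal equation $Au=w+h*u$. As $W/F>0$, we have $0\le\mathbb Lh<A$. Hence $h$ is locally integrable and

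$$F=\frac{W}{A-\mathbb Lh}=\sum_{j=0}^\infty A^{-j-1}\,W\,(\mathbb Lh)^j.$$

Every term is the Laplace transform of a non-negative function. By uniqueness of Laplace transforms,

$$u\ge A^{-1}w+A^{-2}\,w*h$$

almost everywhere, and then everywhere, since both sides are continuous. The first term on the right is positive on $]0,T[$ and the second on $]T,\infty[$. This proves (i).

In the situation of (ii), part (i) gives $E''(Z)\ge0$. Suppose that $E''(Z)=0$. Then $\bar g'(T)=0$, so by (3.2) the functions $y$ and $n$ are continuous at $T$. But $n(T)=0$ by (3.4), whereas $n$ is positive and decreasing on $]T,\infty[$ by (3.3). This is a contradiction. □

**Corollary 1.** *Assume (3.1). Exactly one of the following holds:*

(a) *$E>0$ on $[0,\infty[$;*

(b) *$E\ge0$ on $[0,\infty[$, and $E$ has exactly one positive zero, which has multiplicity two and is the smallest positive zero of $E'$;*

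(c) *$E$ has a smallest positive zero $z_0$, and $E'<0$ on $[0,z_0]$.*

*In particular, $F\in\mathcal C$ if and only if either $E'$ has no positive zero or $E\ge0$ at the smallest one.*

**Proof.** If (a) and (c) fail, then $E$ has a smallest positive zero $z_0$, and $E'$ has a smallest positive zero $Z\le z_0$. So $E(Z)\ge0$, and Theorem 1 gives $z_0=Z$ and (b). If $E'$ has no positive zero, then $E$ decreases to $0$ by Lemma 1, so $E>0$. The last assertion now follows from Theorem 1 and (2.4). □

The Taylor polynomials of even degree give necessary conditions.

**Lemma 2.** *Assume (3.1). If $F\in\mathcal C$ and $N$ is even, then $E_N\ge E\ge0$ on $[0,\infty[$.*

**Proof.** Let $S(v)=\sum_{j\le N}p_jv^j$. By (2.3), the derivative of $(1+v)^\lambda S(v)$ is $(N+\lambda)p_Nv^N(1+v)^{\lambda-1}$. Integration from $0$ to $x^{-\beta}$ yields

$$x^{-\mu}S(x^{-\beta})-F(x)=\beta(N+\lambda)p_N\,F(x)\int_x^\infty\xi^{-(N+1)\beta-1}(1+\xi^{-\beta})^{\lambda-1}\,d\xi.$$

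The right side is in $\mathcal C$ by (2.6), because $p_N>0$. The left side is the Laplace transform of $t^{\mu-1}(E_N-E)(t^\beta)$. □

***Remark 1.*** Theorem 1 is false without an upper bound on $\mu$. For $\beta=\lambda=2$ and $\mu=6$ we have

$$u(t)=(\psi_2*\psi_2)(t)=t+\tfrac12t\cos t-\tfrac32\sin t>0,$$

and $u(t)/t^5$ is not monotone. So there is $z_1$ with $E'(z_1)>0$ and $E>0$ on $[0,z_1]$, and this persists under small changes of the parameters. For $\mu$ slightly below $6$, however, $E$ takes negative values, since $\alpha<\lambda$; see [1, Remark 4(iv)]. Both properties survive when $\beta$ is then taken slightly below $2$.

## 4. The Dagum family and its critical curve

We treat the Dagum functions and the functions $f_{\alpha,\beta}$ together. For $1<\beta\le2$ and $\theta,r\in[0,1]$, put

$$a=(1-\theta)r,\quad b=\theta r,\qquad\lambda=1+a/\beta,\quad\mu=\beta+1-b,\quad\alpha=1-r.\tag{4.1}$$

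For fixed $\beta$ and $\theta$ we write $F_r$ and $u_r$ for the corresponding functions (2.1) and (2.2). Thus

$$F_r(x)=\frac{x^{b}\,(1+x^{-\beta})^{-a/\beta}}{x(1+x^\beta)},\qquad u_0=\psi_\beta.$$

Hypothesis (3.1) holds when $\beta<2$. For $\theta=1$ we have $F_r=f_{1-r,\beta}$. For $\theta=0$ and $r=\beta\gamma$ we have $-\rho(\beta,\gamma)'=rF_r$.

The next three lemmas combine convolution identities with a tail estimate, in the spirit of [5].

**Lemma 3.** *If $F_r\in\mathcal C$ and $0\le r'<r$, then $u_{r'}>0$ on $]0,\infty[$.*

**Proof.** Let $d=r-r'$. By (2.6),

$$F_{r'}/F_r=x^{-\theta d}\exp\bigl((1-\theta)d\,\mathbb L[\psi_\beta(t)/t]\bigr).$$

This is the transform of a positive measure. The measure dominates $\kappa_{\theta d}(t)\,dt$ if $\theta>0$, and a positive multiple of $\psi_\beta(t)\,dt/t$ if $\theta=0$. Both densities are positive almost everywhere. Since $u_r$ is non-negative, and positive near $0$, the assertion follows. □

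***Definition 1.*** Let $R(\beta,\theta)$ be the largest $r\in[0,1]$ such that $F_r\in\mathcal C$.

It exists because $F_0\in\mathcal C$ and $\mathcal C$ is closed. By Lemma 3, $F_r\in\mathcal C$ if and only if $r\le R$. The same lemma gives $R(2,\theta)=0$, because $\psi_2(2\pi)=0$.

**Lemma 4.** *Let $1<\beta<2$. Then $0<R<1$, and the cases (a), (b), (c) of Corollary 1 occur for $r<R$, $r=R$ and $r>R$, respectively.*

**Proof.** The function $F_1=(1+x^\beta)^{-\lambda}$ is strictly decreasing with $F_1'(0+)=0$, so it is not convex. Hence $R<1$.

Let $V$ be the set of $r\in[0,1[$ for which (a) holds. By Lemma 1, $E(z)>0$ for large $z$, locally uniformly in $r<1$. Together with the continuity of $E$, this shows that $V$ is open in $[0,1[$. It contains $0$, since $\psi_\beta>0$, and $[0,R[\,\subset V\subset[0,R]$ by Lemma 3. So $R>0$ and $V=[0,R[$. Corollary 1 gives the rest. □

For $\beta<2$ let $Z(\beta,\theta)$ be the unique positive zero of $E$ at $r=R$. For $\beta=2$ and $r=0$ we have $E(z)=(1-\cos\sqrt z)/z$, and we put $Z(2,\theta)=4\pi^2$. In both cases,

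$$E'<0\text{ on }[0,Z[,\qquad E(Z)=E'(Z)=0,\qquad E''(Z)>0.\tag{4.2}$$

With $T=Z^{1/\beta}$ and $u=u_R$, the following integrals are therefore finite and positive:

$$I_k=\int_0^T\frac{u(T-s)}{s^k}\,ds\quad(k=1,2),\qquad J=\int_0^T\frac{u(T-s)\psi_\beta(s)}{s}\,ds.$$

**Lemma 5.** *Regard $E$ as a function of $(\beta,\theta,r,z)$ through (4.1). At $r=R$ and $z=Z$,*

$$T^{\mu-1}\frac{\partial E}{\partial r}=-\bigl((1-\theta)J+\theta I_1\bigr)<0,\qquad T^{\mu-1}\frac{\partial E}{\partial\beta}=-\frac{TI_2-aJ-bI_1}{\beta}<0.\tag{4.3}$$

**Proof.** We first treat $\beta,\lambda,\mu$ as independent. By (2.1) and (2.6), $\partial_\lambda u=-\beta\,u*(\psi_\beta(t)/t)$. Hence $T^{\mu-1}\partial_\lambda E=-\beta J$.

The integral formula for the digamma function can be written as

$$T^{\sigma-1}\Bigl(\frac1\Gamma\Bigr)'(\sigma)=\int_0^T\frac{\kappa_\sigma(T-s)-\kappa_\sigma(T)}{s}\,ds-\Gamma'(1)\kappa_\sigma(T).$$

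Take $\sigma=\mu+j\beta$, multiply by $p_j$ and sum; everything converges absolutely. Since $u(T)=0$, we get $T^{\mu-1}\partial_\mu E=I_1$.

If we multiply by $jp_j$ instead, then $u$ is replaced by $(tu'-(\mu-1)u)/\beta$, which also vanishes at $T$. An integration by parts then gives

$$T^{\mu-1}\partial_\beta E=\frac1\beta\int_0^T\frac{(T-s)u'(T-s)-(\mu-1)u(T-s)}{s}\,ds=-\frac{TI_2+(\mu-1)I_1}{\beta}.$$

The identities in (4.3) now follow from (4.1) and the chain rule.

It remains to prove the second inequality. With $\xi=T/s\ge1$ we have

$$T(TI_2-aJ-bI_1)=\int_0^Tu(T-s)\bigl[\xi^2-b\xi-a\xi\psi_\beta(s)\bigr]\,ds.$$

By (2.7) at $t=T$, we may add $a(\psi_\beta(s)-\mu/(\beta\lambda))$ to the bracket without changing the integral. The bracket then becomes

$$(\xi-1)\bigl(\xi+1-b-a\psi_\beta(s)\bigr)+\frac{1-R}{\lambda}.$$

This is positive by (2.5), because $a+b=R<1$. □

**Theorem 2.** *The functions $R$ and $Z$ are real analytic on $]1,2]\times[0,1]$, in the sense that they extend analytically to a neighbourhood of each point. Furthermore,*

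$$\frac{\partial R}{\partial\beta}=-\frac{TI_2-aJ-bI_1}{\beta\bigl((1-\theta)J+\theta I_1\bigr)}<0.\tag{4.4}$$

**Proof.** Fix $(\beta_0,\theta_0)$. At $(R,Z)$, the Jacobian determinant of $(E,E')$ with respect to $(r,z)$ is $E''\,\partial E/\partial r$. It is non-zero by (4.2) and (4.3). So the system $E=E'=0$ has a unique local solution $(\tilde r,\tilde z)$, analytic in $(\beta,\theta)$. By Lemma 5, $\partial\tilde r/\partial\beta$ is given at $(\beta_0,\theta_0)$ by (4.4).

We must show that this local solution is the global threshold. Let $(\beta,\theta)\in\,]1,2[\times[0,1]$ be close to $(\beta_0,\theta_0)$. Then $0<\tilde r<1$. For $\beta_0<2$ this follows by continuity. For $\beta_0=2$ it follows from $\partial\tilde r/\partial\beta<0$, since local uniqueness gives $(\tilde r,\tilde z)=(0,4\pi^2)$ on the line $\beta=2$.

By (4.2) and continuity, $E''$ remains positive on a fixed interval around $Z(\beta_0,\theta_0)$, and $E'$ remains negative between $0$ and that interval. Hence $\tilde z$ is the smallest positive zero of $E'$. As $E(\tilde z)=0$, Theorem 1 shows that we are in case (b). Lemma 4 gives $(\tilde r,\tilde z)=(R,Z)$. □

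At $\beta=2$ we have $a=b=0$, $T=2\pi$ and $u(T-s)=\psi_2(s)=1-\cos s$. Put $\operatorname{Si}(x)=\int_0^x s^{-1}\sin s\,ds$ and $\operatorname{Cin}(x)=\int_0^xs^{-1}(1-\cos s)\,ds$. Then

$$I_1=\operatorname{Cin}(2\pi),\qquad I_2=\operatorname{Si}(2\pi),\qquad J=2\operatorname{Cin}(2\pi)-\tfrac12\operatorname{Cin}(4\pi).\tag{4.5}$$

At the other end of the interval the curve has a logarithmic singularity.

**Theorem 3.** *Fix $\theta\in[0,1]$ and let $\Lambda=\log(1/(\beta-1))$. As $\beta\downarrow1$,*

$$1-R(\beta,\theta)=\frac{(2-\theta)(\beta-1)}{\Lambda+(4-\theta)\log\Lambda+O(1)}.$$

**Proof.** Put $\varepsilon=\beta-1$, $k=2-\theta$ and $t_0=\Lambda+(k+2)\log\Lambda$. For a real constant $K$, choose $r$ so that

$$\alpha=1-r=\frac{k\varepsilon}{t_0+K}.$$

In what follows $\varepsilon\le1/10$ is small, depending on $K$, but the constants in the $O$-terms do not depend on $K$. We have $0<\alpha\le\varepsilon$, $1\le\lambda\le2$ and $\lambda=k+O(\varepsilon)$.

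The function $Q(v)=(1+v)^{-\lambda}-p_0-p_1v-p_2v^2$ satisfies $|Q(v)|+|vQ'(v)|=O(|v|^3)$ for $|\arg v|\le3\pi/4$. So for $|\arg x|\le2\pi/3$ and $0\le\tau\le1$,

$$\frac{\partial}{\partial\tau}\Bigl[x^{-\tau\alpha}Q(x^{1+\tau\varepsilon})\Bigr]=O\bigl(\varepsilon|\log x|\,|x|^{3+\tau(3\varepsilon-\alpha)}\bigr)=O\bigl(\varepsilon(|x|^2+|x|^4)\bigr).$$

Integration over $\tau$ gives

$$F(x)=(1+x)^{-\lambda}+\sum_{j=0}^2p_j(x^{j\beta-\alpha}-x^j)+O\bigl(\varepsilon(|x|^2+|x|^4)\bigr).$$

We insert this in (2.8) with $\phi=2\pi/3$. Since $\kappa_{-j}=0$ and $\kappa_{\alpha-2\beta}(t)=O(\varepsilon t^{-3})$ for $t\ge1$, we obtain

$$u(t)=e^{-t}\kappa_\lambda(t)+\kappa_\alpha(t)-\lambda\kappa_{\alpha-\beta}(t)+O(\varepsilon t^{-3}),\qquad t\ge1.\tag{4.6}$$

Here $1/\Gamma(\alpha)=\alpha(1+O(\varepsilon))$ and $1/\Gamma(\alpha-\beta)=(\varepsilon-\alpha)(1+O(\varepsilon))$.

For $t\ge2\Lambda$, formula (4.6) gives $tu(t)\ge(k\varepsilon/\Lambda)(\frac12+o(1))>0$. For $0<t\le1$ we also have $u(t)>0$, because $E(z)\to e^{-z}/\Gamma(k)$ uniformly on $[0,1]$.

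For $1\le t\le2\Lambda$ we have $t^{O(\varepsilon)}=1+O(\varepsilon\log\Lambda)$ and $t\alpha/\varepsilon=O(1)$. With $d=t_0-t$, formula (4.6) becomes

$$\frac{t^3u(t)}{k\varepsilon}=B(t)\Bigl(\frac t\Lambda\Bigr)^{k+2}e^{d}-\frac{t(d+K)}{t_0+K}+\Theta(t).\tag{4.7}$$

Here $B(t)=t^{\lambda-k}/(k\Gamma(\lambda))$ lies in $[\frac13,2]$, and $|\Theta(t)|\le C$ with an absolute constant $C$. Choose $M>2C+2$ such that $e^d>3(1+d)^4(d+C)$ for all $d\ge M/2$.

If $K=M$, the right side of (4.7) at $t=t_0$ is at most $2-M+C+o(1)<0$. Hence $r>R$.

Let $K=-M$. If $d\le M/2$, the middle term of (4.7), taken with its sign, is at least $M/2>C$. If $d\ge M/2$, it is at least $-d$. In this case $t/\Lambda\ge t/t_0\ge1/(1+d)$, so the first term is at least $e^d/(3(1+d)^4)>d+C$. Thus $u>0$ everywhere, and $r\le R$.

We have shown that $k\varepsilon/(t_0+M)<1-R\le k\varepsilon/(t_0-M)$ for small $\varepsilon$. □

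**Corollary 2.** *The function $c$ is continuous on $[1,2]$. On $]1,2]$ it is real analytic and satisfies $c'>0$ and $c<l$. For $1<\beta<2$ and every $\theta\in[0,1]$ we have $F_R\in\mathcal C\setminus\mathcal L$.*

**Proof.** We have $c=1-R(\cdot,1)$ on $]1,2]$, and $c(1)=0$ by [1, Theorem 3]. So Theorems 2 and 3 give the continuity, the analyticity and the sign of $c'$.

For $r=R$, the integral in (2.7) vanishes at $t=T$, while $u>0$ on $]0,T[$. The kernel $\mu-\beta\lambda\psi_\beta$ is positive near $0$, so it must also take negative values. Its transform is $-F_R'/F_R$, hence $F_R\notin\mathcal L$. For $\theta=1$ this says that $c(\beta)<l(\beta)$. Finally, $c(2)=1<2=l(2)$ by [1]. □

***Remark 2.*** The case $\theta=1$ concerns the curve of [8, Chapter 6], for which we follow the summary in [14, Theorem 4.4]. We claim no priority for the continuity or the end-point behaviour of that particular curve.

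We can now prove the main result. Recall the series $D$ from (1.3). Its Taylor polynomial of degree $N$ in $z$ is denoted by $D_N$; it is also a polynomial in $\gamma$.

**Theorem 4.** *Let $\beta,\gamma>0$. If $\beta\le1$, then $\rho(\beta,\gamma)\in\mathcal C$ if and only if $\beta\gamma\le1$. If $\beta\ge2$, then $\rho(\beta,\gamma)\notin\mathcal C$. For $1<\beta<2$ we have the following.*

(i) *$\rho(\beta,\gamma)\in\mathcal C$ if and only if either $D'$ has no positive zero or $D\ge0$ at the smallest one.*

(ii) *There is exactly one pair $(\gamma,z)=(\gamma_*,z_*)$ of positive numbers such that*

$$D(z)=D'(z)=0,\qquad D>0\text{ on }[0,z[.\tag{4.8}$$

*We have $\rho(\beta,\gamma)\in\mathcal C$ if and only if $\gamma\le\gamma_*$. For $\gamma<\gamma_*$ the function $D$ has no positive zero. For $\gamma=\gamma_*$ its only positive zero is $z_*$, and $D''(z_*)>0$.*

(iii) *With $\gamma_*(2)=0$ and $z_*(2)=4\pi^2$, the functions $\gamma_*$ and $z_*$ are real analytic on $]1,2]$, and $(\beta\gamma_*)'<0$ there. Condition (1.2) is never sharp: $\gamma_*>(1-l)/(\beta+l)$ on $]1,2[$.*

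(iv) *As $\beta\uparrow2$,*

$$\gamma_*(\beta)=\frac{\pi\operatorname{Si}(2\pi)}{4\operatorname{Cin}(2\pi)-\operatorname{Cin}(4\pi)}\,(2-\beta)+O\bigl((2-\beta)^2\bigr).$$

*As $\beta\downarrow1$, with $\Lambda=\log(1/(\beta-1))$,*

$$1-\beta\gamma_*(\beta)=\frac{2(\beta-1)}{\Lambda+4\log\Lambda+O(1)}.$$

(v) *For fixed $\beta$ there is a neighbourhood of $(\gamma_*,z_*)$ in which the polynomial system $D_N=D_N'=0$ has exactly one solution $(\gamma_N,z_N)$ for every large $N$. For all large $m$,*

$$\gamma_{2m+1}\le\gamma_*\le\gamma_{2m},$$

*and $\gamma_N-\gamma_*=O(\eta^N)$ for every $\eta>0$.*

**Proof.** As $\rho(\beta,\gamma)>0$, it belongs to $\mathcal C$ if and only if

$$-\rho(\beta,\gamma)'(x)=\beta\gamma\,\frac{x^{\beta\gamma-1}}{(1+x^\beta)^{\gamma+1}}$$

does. The cases $\beta\le1$ and $\beta>2$, and the necessity of $\beta\gamma\le1$, are in [1, Theorem 9]. The case $\beta=2$, also covered by [1, Remark 4(iv)], follows from $R(2,0)=0$.

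Let $1<\beta<2$. Then $-\rho(\beta,\gamma)'=\beta\gamma F$ and $D=E$, with $\lambda=1+\gamma$ and $\mu=\beta+1$. So (3.1) holds for every $\gamma>0$, and (i) is Corollary 1.

By Lemma 4, the pair $\gamma_*=R(\beta,0)/\beta$, $z_*=Z(\beta,0)$ satisfies (4.8) and has the other properties in (ii). Conversely, (4.8) excludes the cases (a) and (c) of Corollary 1. So (b) holds and $\rho(\beta,\gamma)\in\mathcal C$. Then $\beta\gamma\le1$, and Lemma 4 gives $(\gamma,z)=(\gamma_*,z_*)$. This proves (ii).

The first part of (iii) is Theorem 2. For $\gamma=\gamma_*$, Corollary 2 shows that $F=f_{\alpha/\lambda,\beta}^{\,\lambda}$ is not in $\mathcal L$. Hence $(1-\beta\gamma_*)/(1+\gamma_*)<l(\beta)$, which is the second part.

By (4.4) and (4.5), $\gamma_*'(2)=-\pi I_2/(2J)$. Together with analyticity at $\beta=2$, this gives the first formula in (iv). The second is Theorem 3 with $\theta=0$.

For (v), recall that the map $(\gamma,z)\mapsto(D,D')$ has an invertible derivative at its zero $(\gamma_*,z_*)$. The series (1.3) is entire in $(\gamma,z)$. By Cauchy's estimates, $D-D_N$ and its partial derivatives of order at most two are $O(\eta^N)$ on compact sets, for every $\eta>0$. The contraction argument of the inverse function theorem therefore gives a unique nearby zero $(\gamma_N,z_N)$ of $(D_N,D_N')$, at distance $O(\eta^N)$.

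As in the proof of Theorem 2, (4.2) shows that $z_N$ is the smallest positive zero of $D_N'$ when $\gamma=\gamma_N$ and $N$ is large. If $N$ is odd, Theorem 1 gives $\rho(\beta,\gamma_N)\in\mathcal C$, so $\gamma_N\le\gamma_*$.

By Lemma 5, $\partial D_N/\partial\gamma<0$ at $(\gamma_N,z_N)$ for large $N$. Thus $D_N(z_N)<0$ for all $\gamma$ slightly larger than $\gamma_N$. If $N$ is even, Lemma 2 shows that these values of $\gamma$ are not admissible, so $\gamma_*\le\gamma_N$. □

## 5. Comparisons and concluding remarks

Near $\beta=2$, condition (1.2) gives no admissible parameters. By (4.4) and (4.5), $c'(2)=\pi\operatorname{Si}(2\pi)/\operatorname{Cin}(2\pi)$. The bounds obtained from [14] therefore confine $\gamma_*(\beta)/(2-\beta)$ asymptotically between $1/6$ and $0.913\ldots$, whereas Theorem 4 gives the limit $0.671\ldots$.

For $\beta=3/2$, direct summation of (1.3) suggests $\gamma_*\approx0.41$ and $z_*\approx14$. The earlier sufficient conditions give about $0.28$ and $1/9$. These decimals are an illustration only and are not certified.

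The monotonicity of $\beta\gamma_*$ has a direct meaning for modelling. Write the correlation function as

$$C(\mathbf h)=1-\left(\frac{\|\mathbf h\|^{\delta}}{1+\|\mathbf h\|^{\delta}}\right)^{s/\delta}=\rho(\delta/2,s/\delta)(\|\mathbf h\|^2),\qquad s,\delta>0.$$

Then $1-C(\mathbf h)\sim\|\mathbf h\|^s$ at the origin and $C(\mathbf h)\sim(s/\delta)\|\mathbf h\|^{-\delta}$ at infinity. By Theorem 4, $C$ is positive definite on every $\mathbb R^d$ if and only if $s\le2$ and $\delta\le\delta_*(s)$. Here $\delta_*(2)=2$, and for $0<s<2$ the number $\delta_*(s)$ is the unique solution of $\delta\gamma_*(\delta/2)=s$. On this interval $\delta_*$ is analytic and decreases from $4$ to $2$.

In the Cauchy model $(1+\|\mathbf h\|^s)^{-\delta/s}$, every $\delta>0$ is allowed when $s\le2$ [4]. The two models thus offer the same freedom for $\delta\le2$. Beyond that value, faster decay in the Dagum model forces a rougher field.

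We have not found a closed form for $\gamma_*$, and we have not treated positive definiteness in a single fixed dimension. In view of Remark 1, it would also be interesting to find the largest set of parameters $(\beta,\lambda,\mu)$ on which the first minimum decides.
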